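\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1}}:}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Cov}{Cov}

\title{Sparsity of Exact Type II Estimation\\ in the Generalized Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Type II (empirical Bayesian) estimation gives each coefficient of a linear model its own prior variance and selects these variances by maximizing the marginal likelihood, or evidence. With $n$ observations, Gaussian noise, and a dictionary in general position, at most $n$ variances are nonzero at any local optimum. For classification and count data the evidence has no closed form, and such a guarantee has been available only for a Gaussian surrogate. We prove it for the exact evidence, with logistic, probit, Poisson, and many other likelihoods. We also identify the property responsible. Among smooth log-concave noise models whose log-likelihood has curvature $w>0$, the guarantee holds for all data and all such dictionaries if and only if $(\log w)''\le 2w$, the local form of total positivity of order three. When this condition fails, as it does for the pseudo-Huber loss, strict local optima can have nearly $2n$ nonzero variances. Sufficiency follows from a new inequality for Gaussian integrals: a partial Legendre transform of the log-evidence is convex in the prior covariance. Consequently the Hessian of the log-evidence in the prior mean and covariance has exactly $n$ negative eigenvalues, just as it does for Gaussian noise.
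\end{abstract}

\section{Introduction}

Consider the generalized linear model
\begin{equation}\label{eq:model}
p(y|x)=L(\mu+\Phi x),\qquad L(z)=\prod_{j=1}^n \ell_j(z_j),
\end{equation}
where $\Phi\in\R^{n\times m}$ is a dictionary with nonzero columns $\phi_i$, $x\in\R^m$ holds the unknown coefficients, and $\mu\in\R^n$ is an offset, often zero. The factor $\ell_j$ is the likelihood of the observation $y_j$. For instance, logistic classification with $y_j=\pm1$ has $\ell_j(t)=1/(1+e^{-y_jt})$. The case of interest is $m\gg n$.

Type II methods, including automatic relevance determination \cite{Neal} and the relevance vector machine (RVM) \cite{Tipping}, use the prior $x\sim\mathcal N(0,\Gamma)$ with $\Gamma\triangleq\diag[\gamma]$, and integrate $x$ out. For $K\succeq0$ put
\begin{equation}
Z(\mu,K)\triangleq \mathrm E\,L(\mu+K^{1/2}g),\quad g\sim\mathcal N(0,I),\qquad F\triangleq\log Z .
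\end{equation}
The hyperparameters $\gamma\succeq0$ are chosen to minimize
\begin{equation}\label{eq:cost}
\cL(\gamma)\triangleq-2F\big(\mu,K(\gamma)\big)+\sum_i f(\gamma_i),\qquad K(\gamma)\triangleq\Phi\Gamma\Phi^T,
\end{equation}
and the coefficients are estimated by $x_{(II)}=\mathrm E[x|y;\gamma]$. Throughout, $f:[0,\infty)\to\R$ is concave; the usual choice is $f=0$. If $\gamma_i=0$, then feature $i$ is absent from the entire posterior.

For Gaussian noise, Wipf and Rao \cite{WipfRao} proved that every local minimum of (\ref{eq:cost}) is achieved with at most $n$ nonzero hyperparameters, however large $m$ is; see also \cite{WRN}, and \cite{Faul} for the analysis of a single hyperparameter. This is the basic reason for calling the method \emph{sparse} Bayesian learning. The proof splits the cost into a quadratic form and a concave log-determinant. Recent analyses of the algorithms and of their stationary points likewise rely on the Gaussian closed form \cite{Balaji,Xiao,Yu}.

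For other likelihoods this splitting is unavailable, and in practice the integral is approximated by Laplace's method \cite{Tipping} or by expectation propagation \cite{Qi}. Wipf and Wu \cite[Section 5]{WipfWu} drew attention to the absence of any sparsity proof for Type II classifiers. They obtained the bound $n$ for a surrogate in which the logistic likelihood is replaced by a Gaussian lower bound. This leaves open whether sparsity belongs to the Bayesian model or is created by the approximation. For (\ref{eq:cost}) itself, the only bound we know of is $n(n+1)/2$, which comes from counting the entries of $K$.

We settle this question for the exact cost. Section \ref{sec:dual} introduces a one-dimensional condition on the likelihood and shows that it gives the evidence a convex dual representation. Section \ref{sec:sparse} deduces the bound $n$ for local minima and for limits of the EM algorithm. Section \ref{sec:converse} shows that the condition is necessary. Complete proofs are given in the supplementary material at the end of the paper.

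\section{Dual Structure of the Exact Evidence}\label{sec:dual}

\begin{defn}\label{def:adm}
\emph{Admissible Likelihood:} A smooth function $\ell:\R\to(0,\infty)$ is \emph{regular} if $w\triangleq-(\log\ell)''$ is positive everywhere, and the product of $\ell$ with any polynomial in the derivatives of $\log\ell$ grows at most exponentially. It is \emph{admissible} if in addition
\begin{equation}\label{eq:tp3}
(\log w)''\le 2w\quad\text{on }\R .
\end{equation}
We call $L$ regular or admissible when every factor $\ell_j$ is.
\end{defn}

Condition (\ref{eq:tp3}) says that $\ell^2w=\ell'^2-\ell\ell''$ is log-concave. It is also equivalent to $\det[\ell^{(i+k)}]_{i,k=0}^2\le0$, the infinitesimal form of the requirement that $\ell$ be a P\'olya frequency function of order three \cite{Karlin}. Log-concavity is the corresponding property of order two.

The condition holds whenever $w$ is log-concave. This covers Gaussian noise, logistic and binomial regression, the log-cosh loss, and Poisson, negative binomial and gamma regression with the log link. It also holds for probit regression. Indeed, if $\ell$ is the normal distribution function, then $\ell'^2-\ell\ell''=\ell'(t)\int_{-\infty}^t\ell$, a product of log-concave functions. Different observations may use different likelihoods, as in censored (Tobit) regression.

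\head{Curvature in mean and covariance} Let $\nabla$ denote differentiation in $\mu$. For $u\in\R^n$ and a symmetric matrix $H$, define
\begin{equation}
D_{u,H}\triangleq u^T\nabla+\tfrac12\sum_{j,k}H_{jk}\partial_j\partial_k,\qquad
\cH(u,H)\triangleq\frac{D_{u,H}^2Z}{Z}-\Big(\frac{D_{u,H}Z}{Z}\Big)^2 .
\end{equation}
If $\range H\subseteq\range K$, then $K+sH\succeq0$ for small $|s|$, and by the heat equation $\cH(u,H)$ is the second derivative of $s\mapsto F(\mu+su,K+sH)$ at zero. For regular $L$ the matrix $B\triangleq-\nabla^2F$ is positive definite (Lemma \ref{lem:basic}). Completing the square in $u$ therefore gives
\begin{equation}\label{eq:square}
\cH(u,H)=T(H)-(u-c_H)^TB(u-c_H),\qquad c_H\triangleq B^{-1}\nabla\big(D_{0,H}Z/Z\big).
\end{equation}
Here $c_H\in\R^n$ is linear in $H$, and (\ref{eq:square}) defines the quadratic form $T$. This form involves fourth derivatives of the integral $Z$, and log-concavity does not determine its sign. Admissibility does. Let $\cD$ denote the range of $\nabla\log L$, an open convex set.

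\begin{thm}\label{thm:main}
Let $L$ be admissible.
\begin{itemize}
\item[(a)] At every $\mu$ and $K\succeq0$ we have $T(H)\ge0$ for all symmetric $H$. The inequality is strict if $H\neq0$ and $\range H\subseteq\range K$. In particular, for $K\succ0$ the Hessian of $F$ in $(\mu,K)$ has exactly $n$ negative and $n(n+1)/2$ positive eigenvalues.
\item[(b)] For every $a\in\cD$, the function $G(a,K)\triangleq\max_\mu[F(\mu,K)-a^T\mu]$ is strictly convex in $K\succeq0$, and
\begin{equation}\label{eq:dual}
F(\mu,K)=\min_{a\in\cD}\ \big[a^T\mu+G(a,K)\big].
\end{equation}
\end{itemize}
The same statements hold for the multinomial logistic likelihood with $k$ classes, viewed as a function of the logits relative to a reference class, with $n(k-1)$ in place of $n$.
\end{thm}

For Gaussian noise of variance $\lambda$, the function $-2G(a,\cdot)$ equals $\log|\lambda I+K|$ plus an affine term. Theorem \ref{thm:main} thus supplies an exact replacement for the log-determinant on which the Gaussian theory rests. It requires no assumption on the dictionary or the sample size, and the posterior need not be close to Gaussian.

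\head{Related ideas} Brascamp and Lieb \cite{BL} proved that the heat flow preserves log-concavity, and \cite{IST} refines this within scalar notions of concavity. Theorem \ref{thm:main} is a statement at the next order. In one dimension, $T\ge0$ reflects the classical closure of P\'olya frequency functions under convolution \cite{Karlin}; the difficulty here is that $K$ couples the coordinates. The sign pattern was suggested to us by the degree-two Hodge--Riemann relations for volumes of simple polytopes, due to McMullen \cite{McMullen} and Timorin \cite{Timorin}, although we do not use those results. Instead we derive a reaction--diffusion equation for $T$ and adapt Hamilton's maximum principle for tensors \cite{Hamilton}. The derivation resembles that of the Toda equations for multivariate orthogonal polynomials \cite{AM}.

\section{Sparsity of Local Solutions}\label{sec:sparse}

By (\ref{eq:square}), the log-evidence curves upward in every feasible direction $H\ne0$ that satisfies the $n$ linear equations $c_H=0$. A local optimum cannot admit such a direction. This argument does not use the rank of the matrices $\phi_i\phi_i^T$, so we allow
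\begin{equation}\label{eq:components}
K(\gamma)=K_0+\sum_{i=1}^m\gamma_iK_i,\qquad K_0\succeq0,\quad 0\ne K_i\succeq0,
\end{equation}
in (\ref{eq:cost}). This includes group sparsity, multiple kernel learning, and the variance components of generalized linear mixed models.

\begin{thm}\label{thm:sparse}
Let $L$ be admissible and $f$ concave.
\begin{itemize}
\item[(a)] At every local minimum $\gamma$ of $\cL$, the matrices $\{K_i:\gamma_i>0\}$ span a space of dimension at most $n$. There is a $\gamma'\succeq0$ with $K(\gamma')=K(\gamma)$, $\cL(\gamma')\le\cL(\gamma)$ and $\|\gamma'\|_0\le n$.
\item[(b)] Every local minimum itself satisfies $\|\gamma\|_0\le n$ if any $n+1$ of $K_1,\dots,K_m$ are linearly independent, or if $f$ is strictly concave. In particular, if $K_i=\phi_i\phi_i^T$, $n\ge2$, and any $n$ columns of $\Phi$ are linearly independent, then every local minimum satisfies
\[
\|x_{(II)}\|_0\le\|\gamma\|_0\le n .
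\]
\item[(c)] If $L$ is bounded and $f$ is non-decreasing, then the infimum of $\cL$ over all $\gamma\succeq0$ equals its infimum over those with $\|\gamma\|_0\le n$.
\end{itemize}
For the multinomial logistic likelihood, the same holds with $n(k-1)$ in place of $n$.
\end{thm}

Exact Type II classifiers therefore obey the same bound as Type II regression. Part (c) is relevant to separable data, where the optimal variances may be infinite. The bound is attained: take Poisson data with $\Phi=I$, $\mu=0$, $f=0$ and all $y_j\ge3$. Each factor of the evidence then increases at $\gamma_j=0$ and vanishes as $\gamma_j\to\infty$.

The curvature that excludes dense local minima also repels iterative methods. With $f=0$, the EM update for the model (\ref{eq:model}) is
\begin{equation}\label{eq:em}
\gamma_i\leftarrow \mathrm E[x_i^2|y;\gamma],\qquad i=1,\dots,m.
\end{equation}

\begin{thm}\label{thm:em}
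Let $L$ be admissible, let $n\ge2$, and let any $n$ columns of $\Phi$ be linearly independent. The set of initializations from which (\ref{eq:em}) converges to a point with more than $n$ nonzero elements has Lebesgue measure zero.
\end{thm}

The theorem does not assert that the iterates converge, since they may be unbounded.

\section{Likelihoods That Violate the Bound}\label{sec:converse}

One might expect log-concavity alone to suffice for Theorem \ref{thm:sparse}. It does not, and (\ref{eq:tp3}) marks the exact boundary. Consider the regression model $y=\Phi x+\epsilon$ with iid noise of density $\nu$, so that $\ell_j(t)=\nu(y_j-t)$ and $\mu=0$.

\begin{thm}\label{thm:converse}
Let $f=0$, and let $\nu$ be regular but not admissible. For every $\kappa\in(1,2)$ and all sufficiently large $n$, there are $m\ge\kappa n$ and a nonempty open set of pairs $(\Phi,y)$ for which (\ref{eq:cost}) has a strict local minimum with $\|x_{(II)}\|_0=\|\gamma\|_0=m$.
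\end{thm}

An open set contains dictionaries in general position. Together, Theorems \ref{thm:sparse} and \ref{thm:converse} thus show that \emph{a regular noise density yields $n$-sparse local minima, for all $n\ge2$, all data, and all dictionaries in general position, if and only if it satisfies} (\ref{eq:tp3}).

The criterion separates two losses that are often used interchangeably. The log-cosh loss is admissible. The pseudo-Huber loss $\sqrt{1+t^2}$ has $w=(1+t^2)^{-3/2}$, and at $t=2$ we find $(\log w)''=9/25>2w$.

\head{Comparison with Laplace's method} The Laplace approximation cannot detect this distinction. It replaces $-2F$ with
\[
-2\log L(\hat z)+\hat a^TK\hat a+\log\big|I+\hat W^{1/2}K\hat W^{1/2}\big|,
\]
where $\hat z=\mu+K\hat a$ is the posterior mode, $\hat a=\nabla\log L(\hat z)$, and $\hat W=-\nabla^2\log L(\hat z)$. Moving $K$ in a direction $H\ne0$ with $H\hat a=0$ leaves $\hat z$, $\hat a$, $\hat W$ and the first two terms unchanged, while the last term is strictly concave. As in \cite{WipfRao}, the conclusion of Theorem \ref{thm:sparse}(a) follows for this approximation with \emph{every} regular likelihood. For pseudo-Huber noise the guarantee is therefore a product of the approximation, whereas for logistic and probit models it is already present in the exact evidence.

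\section{Conclusion}

The sparsity of Type II estimation survives exact marginalization in the standard generalized linear models. Within regular log-concave noise models it is equivalent to the third-order condition (\ref{eq:tp3}), whose multivariate form $T\ge0$ is preserved by Gaussian smoothing with any covariance. Our results concern cost functions and exact EM. They do not cover the fixed points of schemes that freeze a Gaussian approximation between updates, such as the original RVM classification algorithm. We also do not know whether inadmissible log-concave likelihoods obey some weaker bound that is linear in $n$.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{thm:main}}

We verify $T\ge0$ at $K=0$ and propagate it along the path $tK$, $0\le t\le1$. This is done first under a growth condition, which is then removed by approximation.

Write $a\triangleq\nabla F$, $W(z)\triangleq-\nabla^2\log L(z)$, $v_j\triangleq\log w_j$, and $A\triangleq K^{1/2}$. Let $\langle\cdot\rangle$ denote expectation under the density proportional to $L(\mu+Ag)e^{-|g|^2/2}$, with $z=\mu+Ag$. Regularity justifies differentiation under the integral, and shows that all $\mu$-derivatives of $Z$ are continuous in $(\mu,K)$, including at singular $K$. A superscript $0$ marks a quantity evaluated at $K=0$, where $Z=L$ and $B=W$.

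\subsection{Basic identities}

\begin{lem}\label{lem:basic}
For regular or multinomial logistic $L$,
\begin{gather}
a=\langle\nabla\log L(z)\rangle,\qquad B\succeq\big\langle(W(z)^{-1}+K)^{-1}\big\rangle\succ0,\label{eq:B}\\
\cH(u,H)\ge\big\langle\cH^0(u,H)\big|_z\big\rangle,\label{eq:mix}\\
c_H=-Ha-\tfrac12B^{-1}\nabla\tr(HB),\qquad T(H)=\tfrac12\tr(HBJ_H),\label{eq:cT}
\end{gather}
where $J_H$ is the Jacobian of $\mu\mapsto c_H$.
\end{lem}

\begin{proof}
Differentiation gives the formula for $a$ and $B=\langle W\rangle-\Cov(\nabla\log L)$. The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} states that $\mathrm{Var}\,h\le\langle\nabla h^T(\nabla^2V)^{-1}\nabla h\rangle$ under a density proportional to $e^{-V}$ with $\nabla^2V\succ0$. Applying it in the variable $g$ to $h=u^T\nabla\log L(z)$ yields
\[
B\succeq\big\langle W-WA(I+AWA)^{-1}AW\big\rangle=\big\langle(W^{-1}+K)^{-1}\big\rangle .
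\]
With $D=D_{u,H}$ we have $\cH=\langle D^2L/L\rangle-\langle DL/L\rangle^2$, so Jensen's inequality gives (\ref{eq:mix}).

For (\ref{eq:cT}), let $\eta\triangleq D_{0,H}Z/Z=\frac12(a^THa-\tr HB)$ and $c=c_H$. Then
\[
Bc=\nabla\eta=-BHa-\tfrac12\nabla\tr(HB),
\]
which is the first formula. Applying $D_{0,H}$ to $\eta Z$ gives $\cH(0,H)=\frac12\tr(H\nabla^2\eta)+a^THBc$. The symmetry of the third derivatives of $F$ gives $\nabla^2\eta=BJ_H+\sum_kc_k\partial_kB$. Hence
\[
\cH(0,H)=\tfrac12\tr(HBJ_H)+c^T\big(\tfrac12\nabla\tr(HB)+BHa\big)=\tfrac12\tr(HBJ_H)-c^TBc .
\]
Comparison with (\ref{eq:square}) completes the proof.
\end{proof}

For a product likelihood, $W=\diag[w_j]$, and (\ref{eq:cT}) becomes
\begin{gather}
(c_H^0)_j=-(H\nabla\log L)_j-\tfrac12v_j'H_{jj},\qquad J_H^0=HW-\tfrac12\diag[v_j''H_{jj}],\label{eq:c0}\\
T^0(H)=\tfrac12\sum_{j\ne k}w_jw_kH_{jk}^2+\tfrac14\sum_jw_j(2w_j-v_j'')H_{jj}^2 .\label{eq:T0}
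\end{gather}
Thus admissibility is exactly the statement $T^0\ge0$.

For the multinomial likelihood, let $\pi$ stack the probability vectors $\pi_j$ of the non-reference classes. Then $W$ is block diagonal with blocks $\diag[\pi_j]-\pi_j\pi_j^T$, and it is also the Jacobian of $\pi$. Let $\bar H$ be the block diagonal part of $H$, and $\diag(H)$ the vector of its diagonal entries. We have $\nabla\tr(HW)=W(\diag(H)-2\bar H\pi)$, so
\begin{equation}\label{eq:soft}
J^0_H=(H+\bar H)W,\qquad T^0(H)=\tfrac12\tr(HWHW)+\tfrac12\tr(\bar HW\bar HW).
\end{equation}
Here $T^0$ is positive definite.

\subsection{The evolution equation}

Fix $K$, and evaluate all quantities at $(\mu,tK)$. Let $N_H$ be the symmetric matrix for which $\tr(N_HH')$ is the symmetric bilinear form associated with $T$.

\begin{lem}\label{lem:pde}
With $\cA\triangleq\frac12\sum_{j,k}K_{jk}\partial_j\partial_k+(Ka)^T\nabla$, every fixed $H$ satisfies
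\begin{equation}\label{eq:pde}
(\partial_t-\cA)\,T(H)=-4\tr\big(KN_HB^{-1}N_H\big).
\end{equation}
\end{lem}

\begin{proof}
For polynomials $p,q$ in $\xi\in\R^n$, define $Q(p,q)\triangleq(pq)(\nabla)Z$, where the derivatives act only on $Z$. This bilinear form depends on $(t,\mu)$ and satisfies
\[
\partial_tQ=\tfrac12\sum_b\partial_b^2Q,\qquad(\partial_bQ)(p,q)=Q\big(p,(b^T\xi)q\big).
\]
Here $b$ ranges over the columns of $A$, and $\partial_b\triangleq b^T\nabla$.

Let $r_{u,H}\triangleq u^T\xi+\frac12\xi^TH\xi-D_{u,H}Z/Z$. Then $Q(r_{u,H},1)=0$ and $Q(r_{u,H},r_{u,H})=Z\cH(u,H)$. Put $p\triangleq r_{c_H,H}$. Polarizing (\ref{eq:square}) shows that
\begin{equation}\label{eq:orth}
Q(p,q)=0\ \text{ if }\deg q\le1,\qquad Q\big(p,\tfrac12\xi^TH'\xi\big)=Z\tr(N_HH'),
\end{equation}
and that $S\triangleq Q(p,p)$ equals $ZT(H)$.

The quadratic part of $p$ does not depend on $(t,\mu)$. Hence $\partial_tp$ and $d_b\triangleq\partial_bp$ have degree at most one and are $Q$-orthogonal to $p$. It follows that
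\[
\partial_tS=(\partial_tQ)(p,p),\quad \partial_bS=(\partial_bQ)(p,p),\quad
\partial_b^2S=(\partial_b^2Q)(p,p)+2(\partial_bQ)(p,d_b).
\]
Differentiating the first identity in (\ref{eq:orth}) gives
\begin{equation}\label{eq:db}
Q(d_b,q)=-(\partial_bQ)(p,q)=-Q\big(p,(b^T\xi)q\big)\qquad\text{if }\deg q\le1.
\end{equation}
Taking $q=d_b$, we obtain $\partial_tS-\frac12\sum_b\partial_b^2S=\sum_bQ(d_b,d_b)$.

It remains to compute $d_b$. Taking $q=1$ in (\ref{eq:db}) gives $Q(d_b,1)=0$, so $d_b=r_{\delta,0}$ for some $\delta\in\R^n$. Taking $q=u^T\xi$, and using (\ref{eq:orth}) with $H'=bu^T+ub^T$, gives $-Zu^TB\delta=-2Zu^TN_Hb$. Therefore $\delta=2B^{-1}N_Hb$ and $Q(d_b,d_b)=-4Zb^TN_HB^{-1}N_Hb$. Summing over $b$,
\begin{equation}\label{eq:S}
\partial_tS-\tfrac12\sum_b\partial_b^2S=-4Z\tr\big(KN_HB^{-1}N_H\big).
\end{equation}
Since $Z$ solves the heat equation, the left side equals $Z(\partial_t-\cA)T(H)$.
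\end{proof}

The right side of (\ref{eq:pde}) has the unfavorable sign, but it vanishes to second order at a null vector of $T$. The remaining obstacle is that $B^{-1}$ can be unbounded in $\mu$. We handle this by measuring $H$ with the weighted form
\[
E(H)\triangleq\tr\big(W(\mu)HW(\mu)H\big)=\|W^{1/2}HW^{1/2}\|_F^2 .
\]

\subsection{The maximum principle}

Call $L$ \emph{tame} if there is a constant $C$ such that, everywhere and for all unit vectors $e$ and symmetric $H$,
\begin{equation}\label{eq:tame}
\begin{gathered}
|\nabla\log L|\le C,\qquad W\preceq CI,\qquad \pm\partial_eW\preceq CW,\qquad\pm\partial_e^2W\preceq CW,\\
|W^{1/2}J_H^0e|^2\le CE(H).
\end{gathered}
\end{equation}

\begin{lem}\label{lem:max}
If $L$ is tame and $T^0\ge0$ everywhere, then $T\ge0$ at every $(\mu,K)$.
\end{lem}

\begin{proof}
Constants below may depend on $L$ and $K$, but not on $t\in[0,1]$, $\mu$, or $H$.

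\emph{A priori bounds.} Because $\log L$ is Lipschitz, the posterior density of $g$ relative to $\mathcal N(0,I)$ lies between $e^{-C(1+|g|)}$ and $e^{C(1+|g|)}$. By (\ref{eq:tame}), moving from $\mu$ to $z=\mu+\sqrt t\,Ag$ changes the quadratic forms $W$ and $E$ by factors between $e^{-C|g|}$ and $e^{C|g|}$. Also $W^{-1}+tK\preceq CW^{-1}$. Thus (\ref{eq:B}) gives
\begin{equation}\label{eq:ap1}
|a|\le C,\qquad B^{-1}\preceq CW(\mu)^{-1}.
\end{equation}
Integrating the last bound in (\ref{eq:tame}) along the segment from $\mu$ to $z$ gives
\[
\big|W(z)^{1/2}\big(c_H^0(z)-c_H^0(\mu)\big)\big|^2\le C|g|^2e^{C|g|}E(H).
\]
Now apply (\ref{eq:square}) and (\ref{eq:mix}) with $u=c_H^0(\mu)$:
\begin{equation}\label{eq:ap2}
T(H)\ge\cH(u,H)\ge\Big\langle T^0(H)\big|_z-\big|W(z)^{1/2}\big(c_H^0(z)-u\big)\big|^2\Big\rangle\ge-C_0E(H).
\end{equation}
Finally, $\partial_eE(H)=2\tr(\partial_eW\,HWH)$ and
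\[
\partial_e^2E(H)=2\tr(\partial_e^2W\,HWH)+2\tr(\partial_eW\,H\,\partial_eW\,H).
\]
Both are at most $CE(H)$ in absolute value, because $W^{-1/2}(\partial_eW)W^{-1/2}$ and $W^{-1/2}(\partial_e^2W)W^{-1/2}$ are bounded.

\emph{Barrier.} For $\varepsilon>0$ and a constant $M>0$ to be chosen, let
\[
\rho\triangleq\varepsilon e^{Mt}(1+|\mu|^2),\qquad U\triangleq T(H)+\rho E(H).
\]
By the preceding bounds, $(\partial_t-\cA)(\rho E(H))\ge(M-C_1)\rho E(H)$, where $C_1$ is independent of $\varepsilon$ and $M$.

Suppose that $U\le0$ at some $(t,\mu,H)$ with $\|H\|_F=1$. By (\ref{eq:ap2}), all such points have $\rho\le C_0$, so they form a compact set. Choose one with $t$ minimal. Then $t>0$, since $T^0\ge0$. At this point $U=0$, while $U\ge0$ for all $\mu$ and $H$ up to time $t$. Minimality in $(t,\mu)$ gives $(\partial_t-\cA)U\le0$. Minimality in $H$ gives $N_H=-\rho WHW$. Substituting this in (\ref{eq:pde}), and using (\ref{eq:ap1}), $W\preceq CI$ and $\rho\le C_0$, we find
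\[
(\partial_t-\cA)T(H)\ge-C\rho^2\tr\Big(W^{1/2}KW^{1/2}\big(W^{1/2}HW^{1/2}\big)^2\Big)\ge-C_2\rho E(H),
\]
where $C_2$ is also independent of $\varepsilon$ and $M$. For $M>C_1+C_2$ this yields $(\partial_t-\cA)U>0$, a contradiction. Hence $U>0$ whenever $H\neq0$. Let $\varepsilon\to0$ at $t=1$.
\end{proof}

The multinomial likelihood is tame. The first two bounds in (\ref{eq:tame}) are immediate. On each block, $u^TWu=\frac12\sum_{c,c'}\pi_c\pi_{c'}(u_c-u_{c'})^2$, where the sum is over all classes and $u$ is zero on the reference class. Each $\log\pi_c$ has bounded derivatives, which gives the next two bounds. The last follows from (\ref{eq:soft}), since $|W^{1/2}HWe|^2\le\|W\|E(H)$ and $E(\bar H)\le E(H)$.

\subsection{Removing the growth condition}

\begin{lem}\label{lem:approx}
For each admissible $L$ and each $R>0$, there is a tame admissible $L_R$ that equals $L$ on $[-R,R]^n$.
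\end{lem}

\begin{proof}
We modify each factor $\ell$ separately. Put $\beta\triangleq v''/w\le2$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[-R,R]$ and to zero outside $[-R-\delta,R+\delta]$. Solve
\[
\tilde v''=\chi\beta e^{\tilde v},\qquad \tilde v(0)=v(0),\quad\tilde v'(0)=v'(0).
\]
The solution equals $v$ on $[-R,R]$. Since $|\chi\beta|$ is bounded uniformly in $\delta\le1$, the solution continues past $\pm R$ for a distance independent of $\delta$. For small $\delta$ it therefore reaches the region where $\chi=0$, and is affine from there on. It satisfies $\tilde v''\le2e^{\tilde v}$.

Subtract from $\tilde v$ a smooth convex function that vanishes on $[-R-\delta,R+\delta]$ and is affine on each side of a larger interval. Choose its slopes so that the result $v_R$ tends to $-\infty$ in both directions. Wherever $v_R$ differs from $\tilde v$ it is concave, so $v_R''\le2e^{v_R}$ everywhere.

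Define $\ell_R$ by $-(\log\ell_R)''=e^{v_R}$, with $\ell_R=\ell$ on $[-R,R]$. Its curvature $w_R=e^{v_R}$ is a decaying exponential in each tail. Hence all derivatives of $\log\ell_R$ are bounded, and $\ell_R$ is admissible. Moreover $|w_R'|+|w_R''|\le Cw_R$. Since $v_R''$ has compact support, we also have $|v_R''|\le Cw_R$. For the product $L_R$, formula (\ref{eq:c0}) then gives
\[
|W^{1/2}J_H^0e|^2\le2\|W\|E(H)+C\sum_jw_j^3H_{jj}^2\le C'E(H).
\]
All the conditions in (\ref{eq:tame}) follow.
\end{proof}

By concavity, $L_R(z)\le L(0)\exp(z^T\nabla\log L(0))$ for every $R$. If $K\succ0$, the $\mu$-derivatives of $Z$ can be placed on the Gaussian density. Dominated convergence then shows that these derivatives for $L_R$ tend to those for $L$ as $R\to\infty$. The form $T$ is a continuous function of the derivatives up to order four wherever $B\succ0$. Lemmas \ref{lem:max} and \ref{lem:approx} therefore give $T\ge0$ for every admissible $L$ and $K\succ0$. Continuity in $K$ extends this to $K\succeq0$.

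\subsection{Strict inequality and duality}

Suppose that $T(H)=0$ at $(\mu,K)$ and that $\range H\subseteq\range K$. Let $s(t,g)\ge0$ be the value of $ZT(H)$ at $(\mu+Ag,tK)$. Since $T$ is positive semidefinite, $\|N_H\|_F^2\le\lambda_{\max}(T)\,T(H)$. On any cylinder $[0,1]\times\{|g|\le R\}$, equation (\ref{eq:S}) thus implies
\[
\partial_ts-\tfrac12\Delta_gs\ge-Cs .
\]
So $e^{Ct}s$ is a non-negative supersolution of the heat equation that vanishes at $(1,0)$. By the strong minimum principle it vanishes on the whole cylinder. As $R$ is arbitrary, $T^0(H)=0$ throughout $\mu+\range K$.

In the multinomial case, (\ref{eq:soft}) gives $H=0$. In the product case, (\ref{eq:T0}) shows that $H$ is diagonal. If some $H_{jj}\ne0$, then the $j$-th coordinate vector lies in $\range K$, and so $v_j''=2e^{v_j}$ on all of $\R$. This equation has no global solution. Such a solution would be strictly convex and, after a reflection if necessary, would tend to $+\infty$ as $t\to\infty$. Since $v_j'^2-4e^{v_j}$ is constant, we would eventually have $(e^{-v_j/2})'\le-\frac12$, which is impossible for a positive function. Hence $H=0$. The eigenvalue count follows from (\ref{eq:square}), and (a) is proved.

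For (b), fix $a\in\cD$. The strictly concave function $\log L(z)-a^Tz$ attains its maximum, so $L(z)e^{-a^Tz}\le Ce^{-c|z|}$ for some $c>0$. Consequently $Z(\mu,K)e^{-a^T\mu}\le C'e^{-c|\mu|}$, locally uniformly in $K$. The maximum defining $G$ is therefore attained, at a unique point since $B\succ0$, and $G$ is continuous in $K$.

At an interior point of a segment of positive semidefinite matrices with direction $H\ne0$, we have $\range H\subseteq\range K$. By the implicit function theorem, the second derivative of $G$ along the segment is $\max_u\cH(u,H)=T(H)>0$. This proves strict convexity. Finally, $F(\mu,K)\le a^T\mu+G(a,K)$, with equality at $a=\nabla F(\mu,K)$. This vector lies in $\cD$ by (\ref{eq:B}), which proves (\ref{eq:dual}). \qed

\section{Proof of Theorem \ref{thm:sparse}}

Let $\Omega\triangleq\{i:\gamma_i>0\}$. Every $H$ in the span of $\{K_i\}_{i\in\Omega}$ has its range inside that of $K(\gamma)$. If this span has dimension greater than $n$, it contains some $H=\sum_{i\in\Omega}h_iK_i\ne0$ with $c_H=0$. Set $h_i=0$ off $\Omega$. By (\ref{eq:square}) and Theorem \ref{thm:main},
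\begin{equation}\label{eq:escape}
\frac{d^2}{ds^2}F\big(\mu,K(\gamma+sh)\big)\Big|_{s=0}=T(H)>0 .
\end{equation}
Both signs of $s$ are feasible and the penalty is concave. Thus $\cL(\gamma+sh)$ is strictly concave near $s=0$, and $\gamma$ is not a local minimum. This proves the dimension bound in (a).

The vectors $\gamma'\succeq0$ supported on $\Omega$ with $K(\gamma')=K(\gamma)$ form a polytope, which is bounded because $\tr K_i>0$. The concave penalty attains its minimum over this polytope at a vertex. The matrices $K_i$ active at a vertex are linearly independent, so there are at most $n$ of them. This completes (a).

If a local minimum has $|\Omega|>n$, then by (a) some $h\ne0$ supported on $n+1$ indices of $\Omega$ satisfies $\sum_ih_iK_i=0$. The independence assumption in (b) excludes this. So does strict concavity of $f$, because the evidence is constant along $h$.

To verify independence for a dictionary, suppose that $\sum h_i\phi_i\phi_i^T=0$, the sum being over $n+1$ columns. Given two of the indices $i\ne k$, choose $u\ne0$ orthogonal to the other $n-1$ columns. Then $u^T\phi_i\ne0$, and
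\[
h_i(u^T\phi_i)\phi_i+h_k(u^T\phi_k)\phi_k=0.
\]
Since $n\ge2$, these two columns are independent, so $h_i=0$. This proves (b).

For (c), add $\varepsilon\sum_i\sqrt{\gamma_i}$ to $\cL$. The resulting cost is coercive and lower semicontinuous, so it has a minimizer $\gamma_\varepsilon$. Its penalty is strictly concave, so $\|\gamma_\varepsilon\|_0\le n$ by (b). For every $\gamma\succeq0$ we have $\cL(\gamma_\varepsilon)\le\cL(\gamma)+\varepsilon\sum_i\sqrt{\gamma_i}$. Let $\varepsilon\to0$. \qed

\section{Proof of Theorem \ref{thm:em}}

We use the following result \cite[Theorem 2]{Lee}. If $M:\R^m\to\R^m$ is $C^1$ with everywhere nonsingular Jacobian, then only a null set of initial points converge under iteration to fixed points at which the Jacobian has an eigenvalue of modulus greater than one.

Write $\gamma_i=\theta_i^2$ and $x_i=\theta_i\zeta_i$, with $\zeta\sim\mathcal N(0,I)$ a priori. The update (\ref{eq:em}) becomes
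\[
M_i(\theta)=\theta_i\,\mathrm E[\zeta_i^2|y;\theta]^{1/2},
\]
which is smooth on all of $\R^m$. If $\theta_i=0$, then the $i$-th row of its Jacobian is the $i$-th row of the identity. The Jacobian is therefore block triangular. Its block on $\Omega=\{i:\theta_i\ne0\}$ equals, up to nonsingular diagonal factors, the matrix
\[
\frac{\partial\,\mathrm E[x_i^2|y;\gamma]}{\partial\gamma_k}=\frac{\Cov(x_i^2,x_k^2\,|\,y;\gamma)}{2\gamma_k^2},\qquad i,k\in\Omega .
\]
This matrix is nonsingular, because $x_\Omega$ has a positive posterior density.

For $i\in\Omega$ we have $\mathrm E[x_i^2|y;\gamma]=\gamma_i+2\gamma_i^2\,\partial F/\partial\gamma_i$. At a fixed point these partial derivatives vanish, and the block is similar to $I+2\Gamma_\Omega(\nabla^2_{\gamma_\Omega}F)\Gamma_\Omega$. If $|\Omega|>n$, then the active matrices span more than $n$ dimensions, as shown in the previous proof. By (\ref{eq:escape}), the block then has an eigenvalue greater than one. Every limit of the iteration is a fixed point, so the theorem follows. \qed

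\section{Proof of Theorem \ref{thm:converse}}

Condition (\ref{eq:tp3}) fails for $\nu$ on an open set, and $(\log\nu)'$ has at most one zero. We may therefore choose a point $y_0$ at which (\ref{eq:tp3}) fails and $(\log\nu)'\ne0$. Take $y=y_0\one$, where $\one$ is the all-ones vector. At $\mu=0$ and $K=0$ all factors of $L$ have the same derivatives. Write
\[
\nabla\log L=\alpha\one,\qquad W=wI,\qquad\tau\triangleq\tfrac14w(2w-v''),
\]
so that $\alpha\ne0$ and $\tau<0$. We first construct a dictionary for which the evidence has zero gradient and negative definite Hessian at $\gamma=0$. We then move this critical point into the positive orthant.

\head{The dictionary} Let $k\triangleq\lceil\kappa n/2\rceil$, $P\triangleq I-\one\one^T/n$, and $r^2\triangleq w(n-1)/(n\alpha^2-w)$. For large $n$, the number $r>0$ is well defined, and $\alpha^2r^2\to w$. With $e_j$ the coordinate vectors, use the $m=2k$ columns
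\[
\phi_{j,\pm}\triangleq Pe_j\pm\frac rn\one,\qquad j=1,\dots,k .
\]
Each has $\one^T\phi=\pm r$ and $|\phi|^2=1+(r^2-1)/n$. By the choice of $r$,
\begin{equation}\label{eq:null}
\phi^T\frac{\nabla^2L(0)}{L(0)}\,\phi=\phi^T(\alpha^2\one\one^T-wI)\phi=0 .
\end{equation}

\head{The Hessian} Let $H=\sum_{j,\pm}h_{j,\pm}\phi_{j,\pm}\phi_{j,\pm}^T$. Put $s\triangleq h_++h_-$ and $d\triangleq h_+-h_-$, padded with zeros to length $n$. Then
\[
H=P\diag[s]P+\frac rn\big(Pd\one^T+\one d^TP\big)+\frac{r^2}{n^2}(\one^Ts)\one\one^T .
\]
It follows that
\[
\|H-\diag[s]\|_F=O(n^{-1/2})|h|,\qquad H\one=rPd+\frac{r^2}{n}(\one^Ts)\one .
\]
By (\ref{eq:square}), (\ref{eq:c0}) and (\ref{eq:T0}),
\begin{equation}\label{eq:neg}
\cH^0(0,H)=T^0(H)-w|c^0_H|^2=\tau|s|^2-w\,|\alpha rPd+Xs|^2+O(n^{-1/2})|h|^2,
\end{equation}
where $X\triangleq\frac{\alpha r^2}{n}\one\one^T+\frac12v'I$ has operator norm bounded in $n$.

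Since $d$ has at most $k$ nonzero elements, $|Pd|^2\ge(1-k/n)|d|^2$, and $1-k/n\to1-\kappa/2>0$. Hence $|d|\le C(|\alpha rPd+Xs|+|s|)$, with $C$ independent of $n$. As $\tau<0$, the first two terms of (\ref{eq:neg}) sum to at most $-c|h|^2$, for some $c>0$ independent of $n$. So (\ref{eq:neg}) is negative definite in $h$ for all large $n$. Fix such an $n$.

\head{Moving to the interior} Index the columns by $i=1,\dots,m$, and replace $\phi_i$ by $\tilde\phi_i\triangleq\phi_i+\eta_i\one$. At $\gamma=\sigma^2\one$, the stationarity equations are
\[
\Psi_i(\eta,\sigma)\triangleq\tilde\phi_i^T\,\frac{\nabla^2Z}{Z}\big(0,\sigma^2\tilde\Phi\tilde\Phi^T\big)\,\tilde\phi_i=0,\qquad i=1,\dots,m .
\]
The map $\Psi$ is smooth, and $\Psi(0,0)=0$ by (\ref{eq:null}). Its Jacobian in $\eta$ at the origin is diagonal, with entries $\pm2r(n\alpha^2-w)\ne0$. The implicit function theorem gives solutions $\eta(\sigma)$ that tend to zero with $\sigma$.

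For small $\sigma>0$, the point $\gamma=\sigma^2\one$ is thus an interior critical point of $F$. Its Hessian in $\gamma$ tends to the form (\ref{eq:neg}) as $\sigma\to0$, so it is negative definite. This point is therefore a nondegenerate local minimum of $\cL$.

Gaussian integration by parts gives $x_{(II)}=\Gamma\tilde\Phi^Ta$. Since $\tilde\phi_i^Ta\to\pm\alpha r\ne0$, all $m$ coefficients are nonzero. A nondegenerate minimum with these properties persists under small perturbations of $(\tilde\Phi,y)$, which gives the required open set. \qed

\end{document}
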